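# Conditional Viterbi Training for PCFGs: Inherent Ties and Hardness Results

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether every context-free language has a probabilistic context-free grammar under which each sentence has a unique most probable parse. The answer is no. We construct a language for which every grammar has sentences with exponentially many tied Viterbi parses, whatever its rule probabilities. For polynomially ambiguous languages all ties can be broken, although the best parse may be forced to have vanishing posterior. Ties determine the optimum of conditional Viterbi training exactly, and we show that this optimum is NP-hard to approximate.

## 1 Introduction

A main reason for attaching probabilities to a context-free grammar is to choose among the parses of an ambiguous sentence. A probabilistic grammar (PCFG) fails to choose when several parses share the highest probability.

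Such ties are usually a defect of the grammar. Under $S\to SS\mid \mathtt a$ all parses of a sentence tie, but the same language has an unambiguous grammar. Probabilities can even overcome *inherent* ambiguity (Infante-Lopez and de Rijke, 2006). For $\{\mathtt a^i\mathtt b^j\mathtt c^k : i=j \text{ or } j=k\}$, it is enough to prefer the analysis that checks $i=j$. The same preference works for the Kleene star of this language, whose inherent ambiguity is exponential (Naji, 1998).

Can this always be done, if we may choose both the grammar and its probabilities? We have not found this question in the literature. It arises from the *conditional Viterbi training* problem of Cohen and Smith (2010), which seeks parameters that maximize the posterior of the best parses. We observe that ties are the only obstacle to driving that objective to 1.

Our main result is that some ties belong to the language itself. There is a context-free language $L_*$ such that every grammar for $L_*$ has a sentence $x$ whose $r$th power has at least $2^r$ Viterbi parses, under all parameters that give it positive probability. These parses differ in their unlabeled bracketings. Lexicalization, state splitting and other transformations that preserve the language therefore cannot help.

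We fix notation in §2 and connect ties to training in §3. The main result is in §4. We treat polynomially ambiguous languages in §5. In §6 we prove hardness of conditional Viterbi training, which also repairs a gap in its published proof. Earlier work is discussed in §7.

## 2 Background and Notation

A grammar $G$ has nonterminals $\mathcal N$, rules $\mathcal R$ and language $L(G)$. Empty and unary rules are allowed. A *constituent* of a derivation tree is a nonterminal node, together with the substring it spans.

- A *weighting* is a vector $\theta\in[0,1]^{\mathcal R}$. It is a PCFG if the weights of each nonterminal's rules sum to 1.
- The weight $\theta(z)$ of a derivation $z$ is the product of the weights of its rule occurrences. Its *posterior* $p(z\mid\theta,x)$ is $\theta(z)$ divided by the total weight of the derivations of its yield $x$.
- A *Viterbi parse* of $x$ is a derivation of $x$ whose weight is maximal and positive. We write $\tau(x,\theta)$ for the number of Viterbi parses.

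A derivation is *reduced* if no node has a proper descendant with the same label and yield. Cutting out such a repetition never lowers the weight. A reduced derivation of a string of length $n\ge1$ has $O(n)$ nodes: it has at most $2n$ distinct nonempty spans, each shared by at most $|\mathcal N|$ constituents, and its subtrees with empty yield have bounded size. Maximum weights are therefore attained by derivations of linear size.

We call $G$ *cycle-free* if it has no useless symbols and all its derivations are reduced. For a cycle-free grammar, any positive weighting can be replaced by a PCFG with the same rules and the same posteriors (Smith and Johnson, 2007).

## 3 Conditional Viterbi Training

We state the problem of Cohen and Smith with a supremum, since the optimum need not be attained.

**Problem 1.** ConditionalViterbiTrain

**Input:** a grammar $G$ and sentences $x_1,\dots,x_n\in L(G)$.

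**Output:** the value
$$\mathrm{val}=\sup_{\theta,z_1,\dots,z_n}\ \prod_{i=1}^n p(z_i\mid\theta,x_i),$$
where $\theta$ ranges over the PCFGs that give every $x_i$ positive probability.

Every parse $z$ of $x$ satisfies
$$p(z\mid\theta,x)\le 1/\tau(x,\theta).\tag{1}$$
This bound determines the value.

**Lemma 1.** *If $G$ is cycle-free, then $1/\mathrm{val}=\min_\theta\prod_i\tau(x_i,\theta)$, where the minimum is over positive weightings.*

*Proof.* The $x_i$ have finitely many derivations, so replacing zero weights by a sufficiently small positive number leaves their Viterbi parses unchanged. Eq. 1 then shows that $1/\mathrm{val}$ is at least the minimum.

Conversely, take a minimizing $\theta$, raise every weight to the power $\beta$, and convert the result to a PCFG. As $\beta\to\infty$, the posterior of each Viterbi parse of $x_i$ tends to $1/\tau(x_i,\theta)$. □

## 4 A Language with Inherent Ties

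Our sentences describe layered graphs, and a parse must select a path through the graph. We arrange that a parse selecting one path gains and loses no weight when other paths are made available. A counting argument then finds two equally good paths whose union contains no third path.

### 4.1 The Construction

A *name* is a nonempty string over $\{0,1\}$, and $u^R$ is the reversal of $u$.

1. A *switch* is a string in one of the two context-free languages
$$M_\bullet=\{\,[\,u'\,\mathtt a^i\,u\,\mathtt b^i\,v\,\mathtt c^k\,v^R\,]\,\},\qquad M_\circ=\{\,[\,u^R\,\mathtt a^i\,u\,\mathtt b^k\,v\,\mathtt c^k\,v'\,]\,\}.$$
Here $u,u',v,v'$ range over names, $i,k\ge1$, and the square brackets are terminals.
2. Let $K$ be a language over the letters $\bullet$ ("on"), $\circ$ ("off"), and further letters not used in switches. We obtain $L_K$ by substituting $M_\bullet$ for $\bullet$ and $M_\circ$ for $\circ$. If $K$ is context-free, so is $L_K$.
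3. An *entry* is a string $\mathtt f^i\bullet\mathtt g^j$ or $\mathtt f^i\circ\mathtt g^j$ with $i,j\geq 1$. It represents the edge $(i,j)$. A *layer* is a sequence of entries, exactly one of which is on, followed by $\#$.
4. A *network* is a nonempty sequence of layers whose on edges form a path: if $(i,j)$ is on in one layer and $(i',j')$ is on in the next, then $j=i'$.
5. A *block* is a string $\mathtt d^k w\,\mathtt e^k$, where $k\ge1$ and $w$ is a network. Let $K_*$ consist of the nonempty sequences of blocks, and let $L_*=L_{K_*}$.

A pushdown automaton recognizes $K_*$. It keeps the $\mathtt d$'s at the bottom of its stack, and above them it matches the $\mathtt g$'s of each on entry with the $\mathtt f$'s of the next. Hence $L_*$ is context-free.

### 4.2 Exchanging Constituents

Fix a grammar $G$. Let $D\ge2$ bound the lengths of its right-hand sides, and put $N=D^{2|\mathcal N|+3}$. A *run* is a maximal substring consisting of one repeated letter. The first lemma applies the argument of Ogden (1968) to a given tree.

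**Lemma 2.** *Let $\alpha,\beta,\gamma$ be distinct letters. Suppose that in every sentence of $L(G)$, each $\beta$-run has the same length as the nearest $\alpha$-run on its left or the nearest $\gamma$-run on its right. Take a run $\beta^N$ in a sentence, and suppose that these two neighboring runs, where they exist, have length $N$. Then every derivation of the sentence has a constituent that begins in the $\alpha$-run and ends in the $\beta$-run, or begins in the $\beta$-run and ends in the $\gamma$-run.*

*Proof.* Walk down from the root, always entering a child that covers the most letters of the $\beta$-run. The number of covered letters falls from $N$ to 1, by a factor of at most $D$ per step. So at least $2|\mathcal N|+3$ nodes on the walk leave letters of the run behind. At least $|\mathcal N|+2$ of them do so on the same side. We treat the left side, as the other case is its mirror image.

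Discard the highest of these nodes. Two of the remaining ones have the same label. They factor the sentence as $w_1w_2w_3w_4w_5$, with the upper node spanning $w_2w_3w_4$ and the lower spanning $w_3$. Each of $w_1,w_2,w_3$ contains a letter of the $\beta$-run, so $w_2$ is nonempty and lies inside that run.

The string $w_1w_2^2w_3w_4^2w_5$ is in $L(G)$. Its $\beta$-run is longer than $N$, and everything to the left of that run is unchanged. The nearest $\gamma$-run on the right must therefore exist and be longer than $N$.

The extra copy of $w_4$ was inserted just after the last position of the upper node. If that position preceded the original $\gamma$-run, then $w_4$ would contain no $\gamma$, and the run would be unchanged. If it followed the $\gamma$-run, the run would again be unchanged. So the upper node ends in the $\gamma$-run. □

A derivation *seals* an occurrence of a string $w$ if some constituent contains that occurrence and at most $N$ further letters on each side.

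The *profile* of $w$ under $\theta$ is a vector with one entry for each nonterminal $X$ and each pair of terminal strings $y,y'$ of length at most $N$. The entry is the maximum weight of a derivation of $ywy'$ from $X$, or 0 if there is none. Strings of equal length and equal profile are *twins*.

**Lemma 3.**

*(i) There is an integer $\kappa\ge1$, depending only on $G$, such that under any weighting the strings of length $n\ge2$ have at most $n^\kappa$ profiles.*

*(ii) Suppose a derivation of positive weight seals $w$, and $w'$ is a twin of $w$. By changing only the subtree at the sealing constituent, we can replace $w$ with $w'$ without lowering the weight. The new derivation seals $w'$.*

*Proof.* A profile has a fixed number of entries. Each is 0 or the weight of a reduced derivation, which is determined by $|\mathcal R|$ rule counts of size $O(n)$. This proves (i).

For (ii), let the constituent have label $X$ and yield $ywy'$. Replace its subtree with a best derivation of $yw'y'$ from $X$. □

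Fix $\ell\ge2$ with $2^\ell>\ell^\kappa$. Every weighting then has two distinct twins in $\{0,1\}^\ell$. For distinct $s,t\in\{0,1\}^\ell$ and $u,v\in\{s,t\}$, define
$$P(u,v)=[\,s^R\,\mathtt a^N\,u\,\mathtt b^N\,v\,\mathtt c^N\,s^R\,].$$
This string is in $M_\bullet$ exactly when $v=s$, and in $M_\circ$ exactly when $u=s$. We call $P(t,s)$ *fixed on*, $P(s,t)$ *fixed off*, and $P(s,s)$ *free*. The string $P(t,t)$ occurs in no sentence of any $L_K$.

**Lemma 4.** *Let $L(G)=L_K$, and let $s,t$ be twins under $\theta$. A positive-weight derivation of a sentence containing $P(u,v)$ seals exactly one of the two displayed names $u,v$, and the other name equals $s$.*

*Proof.* Lemma 2, applied to $\mathtt a,\mathtt b,\mathtt c$, shows that at least one name is sealed. Replace it with $t$ by Lemma 3. The result is a sentence of $L_K$, so the other name is $s$.

Suppose both names were sealed. Neither sealing constituent contains the other name, so the two constituents are disjoint. We could then replace both names with $t$ and derive a sentence containing $P(t,t)$, which is impossible. □

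We say that the derivation *reads* the switch as on if it seals $u$, and as off if it seals $v$. By Lemma 4, a fixed switch is always read as it is fixed. Lemma 3 now gives two operations on derivations:

- **Fixing** a switch replaces its sealed name with $t$. The switch becomes fixed to the value that was read.
- **Freeing** a switch replaces its sealed name with $s$. The switch becomes free.

Neither operation lowers the weight. Neither changes the reading of any switch, since sealing constituents lie inside their own switches.

### 4.3 Finding a Tie

Let $[W]=\{1,\dots,W\}$. Two sequences in $[W]^m$ form a *bubble* if the coordinates where they differ form a nonempty interval.

**Lemma 5.** *Let $m\ge2^h-1$. If no two members of $S\subseteq[W]^m$ form a bubble, then $|S|/W^m\le(m/W)^h$.*

*Proof.* We use induction on $h$, the case $h=0$ being trivial. Let $h\ge1$, and let $S$ have density $\delta=|S|/W^m>0$. Pick $\pi\in S$. Every member of $S$ agrees with $\pi$ somewhere, since otherwise the two would form a bubble. So for some coordinate $q$, at least $|S|/m$ members agree with $\pi$ at $q$. Keep only these.

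The longer side of $q$ has $m'\ge2^{h-1}-1$ coordinates. Keep only the members that take the most common tuple of values on the other side. Their restrictions to the longer side form a subset of $[W]^{m'}$ with no bubble and with density at least $\delta W/m$. By induction, $\delta W/m\le(m'/W)^{h-1}\le(m/W)^{h-1}$. □

We view $\pi\in[W]^m$ as a path whose edge in layer $q$ is $(\pi_q,\pi_{q+1})$. Given $s$ and $t$, consider strings of $m-1$ layers, each listing all edges of $[W]^2$ in a fixed order, with a switch in each entry. We need two kinds:

- In $\mathrm{net}(\pi)$, the edges of $\pi$ are fixed on and all other edges are fixed off.
- In $\mathrm{net}(\pi,\pi')$, the edges of $\pi$ and of $\pi'$ are free and all other edges are fixed off.

**Theorem 6.** *For every grammar $G$ with $L(G)=L_*$, there is a sentence $x_G\in L_*$ with the following property. For every $r\ge1$ and every weighting under which $x_G^{\,r}$ has a derivation of positive weight, $x_G^{\,r}$ has at least $2^r$ Viterbi parses with pairwise distinct unlabeled bracketings.*

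*Proof.* Put $h=3\kappa+1$ and $m=2^h-1$. The strings $\mathrm{net}(\pi)$ have a common length $n_W=O(W^3)$. Choose $W$ so large that $n_W^\kappa<(W/m)^h$. Let $x_G$ be the concatenation of the blocks
$$\mathtt d^N\,\mathrm{net}(\pi,\pi')\,\mathtt e^N\tag{2}$$
over all ordered pairs of distinct $s,t\in\{0,1\}^\ell$ and all bubbles $\pi,\pi'\in[W]^m$. Each block is in $L_*$, since we may take the edges of $\pi$ to be on and the rest to be off. Nothing so far depends on the weighting.

Now fix $\theta$, and choose distinct twins $s,t\in\{0,1\}^\ell$. By Lemma 3, more than a fraction $(m/W)^h$ of the strings $\mathrm{net}(\pi)$ share one profile. By Lemma 5, there is a bubble $\pi,\pi'$ such that $\mathrm{net}(\pi)$ and $\mathrm{net}(\pi')$ are twins. The sentence $x_G^{\,r}$ contains $r$ copies of the corresponding block (2). Take a Viterbi parse, select one copy, and perform three steps.

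1. *Fix every switch in the copy.* The new yield is in $L_*$, so the edges that were read as on form a path $\rho$ made of edges of $\pi$ and $\pi'$. Outside the interval where these two paths differ, $\rho$ agrees with both. Inside the interval they share no vertex, so $\rho$ cannot pass from one to the other. Hence $\rho$ is $\pi$ or $\pi'$. Say it is $\pi$, the other case being symmetric. The copy has become $\mathtt d^N\,\mathrm{net}(\pi)\,\mathtt e^N$.

2. *Exchange the network.* Apply Lemma 2 with $\beta=\mathtt d$, $\gamma=\mathtt e$, and $\alpha$ a letter that never occurs. It shows that $\mathrm{net}(\pi)$ is sealed. Replace it with its twin $\mathrm{net}(\pi')$. All switches in the copy are fixed, so the new derivation reads the path $\pi'$.

3. *Free the switches on the edges of $\pi$ and $\pi'$.* The yield is again $x_G^{\,r}$, and the copy is still read as $\pi'$.

No step lowers the weight, so the result is another Viterbi parse. Every replaced constituent lies within the selected copy, so the other copies are read as before.

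We can thus choose between $\pi$ and $\pi'$ independently in each of the $r$ copies. The readings are determined by the spans of the constituents, so the resulting $2^r$ Viterbi parses have distinct bracketings. □

By Eq. 1, ConditionalViterbiTrain has value at most $2^{-r}$ on the single sentence $x_G^{\,r}$. The number of ties is $2^{\Omega(n)}$ in the sentence length $n$. This order of growth is best possible, since a cycle-free grammar gives a sentence only $2^{O(n)}$ derivations.

The result transfers to a classical language. Greibach (1973) constructed a "hardest" context-free language $L_0$: every context-free language without the empty string equals $\eta^{-1}(L_0\setminus\{\varepsilon\})$ for some homomorphism $\eta$.

**Corollary 7.** *Every grammar for $L_0$ has a sentence $x$ such that, for all $r\geq 1$, the sentence $x^r$ has at least $2^r$ Viterbi parses under every positive weighting.*

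*Proof.* Let $G$ generate $L_0$, and take $\eta$ for $L_*$. It erases no letter, because appending any letter to a sentence of $L_*$ gives a string outside $L_*$.

Take a finite transducer that reads one letter per transition and has exactly one accepting run for each nonempty string $y$, reading $\eta(y)$ and writing $y$. The triple construction of Bar-Hillel et al. (1961) combines it with $G$ into a grammar $G'$ for $L_*$. Derivations of $y$ in $G'$ correspond bijectively to derivations of $\eta(y)$ in $G$. The bijection preserves weights if each copy of a rule of $G$ inherits its weight and all other rules have weight 1. Apply Theorem 6 and put $x=\eta(x_{G'})$. □

## 5 Polynomially Ambiguous Languages

A language is *polynomially ambiguous* if it has a grammar in which sentences of length $n$ have $n^{O(1)}$ derivations. Wich (2001) proved that these are exactly the languages obtained from an unambiguous context-free language $U$ by erasing a set of *marker* letters, where the number of markers in a sentence of $U$ is bounded. For such languages, probabilities can rank all the parses strictly.

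**Theorem 8.** *A nonempty context-free language is polynomially ambiguous if and only if it has a cycle-free PCFG, with positive probabilities, in which no two derivations of the same sentence are equally probable.*

*Proof.* ($\Longleftarrow$) The derivations of a sentence of length $n$ have only $n^{O(1)}$ different vectors of rule counts, and no two of them may share a vector.

($\Longrightarrow$) Take $U$ as above. Let a deterministic finite automaton remember the sequence of markers it has read. Intersect it with an unambiguous grammar for $U$, so that each letter is emitted by a preterminal recording the automaton's transition.

Assign distinct primes $p_q$ to the states $q$. Give weight $1/p_q$ to each emission whose transition enters $q$, and weight 1 to all other rules. Then make the markers' preterminals emit $\varepsilon$.

The derivations of a sentence now correspond to its preimages in $U$. By unique factorization, the weight of a derivation determines how many transitions entered each state. These numbers determine the markers and their positions, and hence the preimage. Each sentence has finitely many derivations, so the grammar is cycle-free once useless symbols are removed. Conversion to a PCFG preserves posteriors. □

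By Lemma 1, this grammar has $\mathrm{val}=1$ on every corpus. One might hope for more: a single PCFG whose best parses have posterior bounded away from zero on the whole language. This can fail already with quadratic ambiguity. Let $L_+=L_{K_+}$, where
$$K_+=\{\,\circ^i\bullet\circ^{k_1}\,\#\,\circ^j\bullet\circ^{k_2}\,\#\,\circ^{i+j}\bullet\circ^{k_3}\;:\;i,j,k_1,k_2,k_3\ge0\,\}.$$
The languages $K_+$, $M_\bullet$ and $M_\circ$ are unambiguous. In the resulting grammar for $L_+$, a derivation of a given sentence is determined by $(i,j)$, so there are $O(n^2)$ of them.

**Theorem 9.** *For every PCFG with positive probabilities that generates $L_+$, there are arbitrarily long sentences $x$ all of whose parses have posterior $O(|x|^{-1/3})$.*

*Proof.* Choose twins $s,t$ as in §4.2. We use sentences with three groups of $2W$ switches, each group numbered from 0.

For a triple $T=(i,j,i+j)$ with $0\le i,j<W$, let $x_T$ have the three switches named by $T$ fixed on and all others fixed off. Its Viterbi weight $\omega(T)$ lies between $2^{-O(W)}$ and 1. There are $W^2$ triples, so some set $\mathcal C$ of $\Omega(W)$ triples has all its weights within a factor of 2 of one another.

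Call a set $\mathcal T$ of triples *closed* if it contains every solution of $i+j=k$ in which each coordinate is taken from the corresponding coordinate of some member. We claim that $\mathcal C$ has a closed subset of size $R=\lfloor(|\mathcal C|/3)^{1/3}\rfloor$.

If $R$ members of $\mathcal C$ agree in some coordinate, they form a closed set, because two coordinates determine the third. Otherwise we build $\mathcal T$ greedily. While $|\mathcal T|<R$, forbid a value in a coordinate if it solves $i+j=k$ together with values that $\mathcal T$ uses in the other two coordinates. Fewer than $3R^2$ values are forbidden. They exclude fewer than $3R^3\le|\mathcal C|$ triples, including those already in $\mathcal T$.

Add a triple $T\in\mathcal C$ that is not excluded. A solution that takes at least two coordinates from $T$ equals $T$. No solution takes exactly one, and a solution that takes none was already in $\mathcal T$. The set remains closed, which proves the claim.

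Let $x$ be the sentence in which the switches named by members of $\mathcal T$ are free and all others are fixed off. Fixing every switch in a parse of $x$ gives a parse of $x_T$ for some $T\in\mathcal T$, by closedness. So every parse of $x$ has weight at most $\max_{T\in\mathcal T}\omega(T)$.

Conversely, for each $T\in\mathcal T$, freeing switches in a Viterbi parse of $x_T$ gives a parse of $x$ that reads $T$ and has weight at least $\omega(T)$. These $R$ parses are distinct. Every posterior is therefore at most $2/R$, while $|x|=\Theta(W)$. □

## 6 Hardness of Conditional Viterbi Training

Cohen and Smith (2010, Theorem 4) state that the decision version of Problem 1 is NP-hard, using their reduction for the joint likelihood. That reduction does not establish the conditional result. In their grammar, give probability 1 to any one rule of each clause nonterminal $A_j$, and probability $1/2$ to each rule that emits a bit. Their sentence then has exactly one derivation of positive probability. The conditional objective equals 1 whether or not the formula is satisfiable.

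The statement is nevertheless true. Lemma 1 shows that a proof must make unsatisfiability force a tie. Let $\phi$ be a 3-CNF formula with three distinct literals in each clause.

1. The terminals are $\mathtt a$, $\mathtt b$, $\#$, and the literals $Y,\bar Y$ for each variable $Y$.
2. The start symbol is $S$, and the rules are
$$S\to OS\mid QT,\qquad T\to OT\mid\varepsilon,\qquad O\to UO\mid\#,$$
$$Q\to VQ\mid Z\,\mathtt b\,Z\,\#,\qquad Z\to ZZ\mid\mathtt a,$$
together with $U\to\sigma$ for each terminal $\sigma\ne\#$, and $V\to\lambda$ for each literal $\lambda$.
3. For a string $w$ of literals, define the *items* $\langle w\rangle_1=w\,\mathtt{aabaa}\,\#$ and $\langle w\rangle_2=w\,\mathtt{abaaa}\,\#$.
4. Each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ contributes the sentence $\langle\varepsilon\rangle_2\langle\lambda_1\rangle_1\langle\lambda_2\rangle_1\langle\lambda_3\rangle_1\langle\varepsilon\rangle_2$.
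5. Each variable $Y$ contributes the sentence $\langle Y\bar Y\rangle_2\langle\varepsilon\rangle_1\langle Y\bar Y\rangle_2$.

**Lemma 10.** *The formula $\phi$ is satisfiable if and only if some positive weighting gives each of these sentences a unique Viterbi parse.*

*Proof.* A derivation selects one item to derive from $Q$, and derives the others unambiguously from $O$. There is one derivation of $\langle w\rangle_1$ from $Q$, and there are two of $\langle w\rangle_2$. All three have the same rule counts. The two items also contain the same letters.

So if the $j$th item is selected and carries the literals $w_j$, the log-weight of the derivation is
$$\text{const}+\gamma j+\sum_{\lambda\in w_j}\delta(\lambda).\tag{3}$$
The constant does not depend on $j$, and
$$\gamma=\log\frac{\theta_{S\to OS}}{\theta_{T\to OT}},\qquad \delta(\lambda)=\log\frac{\theta_{Q\to VQ}\,\theta_{V\to\lambda}}{\theta_{O\to UO}\,\theta_{U\to\lambda}}.$$
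Positive weightings realize all real values of these quantities.

($\Longrightarrow$) Take a satisfying assignment. Set $\gamma=0$, give the true literals distinct values of $\delta$ in $(0,1)$, and give the false literals the value $-1$. In each sentence Eq. 3 is then maximized by a unique item, and that item has subscript 1.

($\Longleftarrow$) A unique Viterbi parse must select an item with subscript 1, which must strictly beat both the first item and the last. The term $\gamma j$ is largest at one of those two ends, and both carry the same literals. The selected item therefore has a strictly larger sum of $\delta$'s than the end items.

It follows that every clause has a literal with $\delta(\lambda)>0$, and that $\delta(Y)+\delta(\bar Y)<0$ for every variable. The literals with positive $\delta$ are thus consistent and satisfy $\phi$. □

The grammar is cycle-free, so Lemma 1 applies. Repeat the corpus $r$ times. Its value is 1 if $\phi$ is satisfiable, and at most $2^{-r}$ otherwise. If the original corpus has total length $n_0$, taking $r=\lceil n_0^{1/\epsilon}\rceil$ gives $r\ge(rn_0)^{1-\epsilon}$. This proves:

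**Theorem 11.** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le2^{-n^{1-\epsilon}}$, where $n$ is the total length of the corpus. This holds for grammars with seven nonterminals in which only rules rewriting to a single terminal depend on the input.*

## 7 Related Work

The closest work is that of Infante-Lopez and de Rijke (2004; 2006), who view probabilities as a filter that retains the most probable trees. They show that this filter defines tree sets beyond the context-free ones, and that it is undecidable whether a given PCFG removes all ambiguity. Theorem 6 bounds the power of the filter over all grammars for a language.

Inherent ambiguity goes back to Parikh (1966), and its growth rates were studied by Naji (1998) and Wich (2001), among others. Those results count all derivations. Theorem 6 implies exponential inherent ambiguity, and the example in §1 shows that its conclusion is strictly stronger. Work on ambiguity in tropical weighted automata (Maletti et al., 2021; Almagor et al., 2026) asks how a *given* weight function can be represented. Here only the language is given.

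Choosing weights to make an optimum unique is the subject of the isolation lemma (Mulmuley et al., 1987), which Reinhardt and Allender (2000) used to make nondeterministic computations unambiguous. Their weights depend on position in the input. Theorem 6 shows that weights attached to a finite set of rules cannot serve the same purpose for parsing.

Several of our tools have precedents. The switches elaborate the standard example $i=j$ or $j=k$. Encoding reachability in a context-free language follows Sudborough (1975). Exchanging twins is a weighted relative of the interchange lemma (Ogden et al., 1985). The polynomial number of count vectors is familiar from parametric inference (Pachter and Sturmfels, 2004). The halving in Lemma 5 resembles the lower bound for conflict-free colorings of intervals (Even et al., 2003).

## 8 Conclusion

Rule probabilities can resolve the ambiguity of every polynomially ambiguous language, but there are context-free languages for which every PCFG leaves exponentially many best parses. Ties determine the value of conditional Viterbi training, and deciding whether they can be avoided on a corpus is NP-hard. We leave open which exponentially ambiguous languages have a PCFG with unique Viterbi parses.
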